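# Tight Generalization Bounds for Compositional Decision Tree Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the error rate of an axis-parallel decision tree built by any compositional algorithm can be estimated from the training sample alone. The resulting bound is two-sided and holds for every distribution. It does not depend on the size or depth of the tree, so it remains tight for trees that over-fit. The number of examples needed is polynomial in the number of features and the inverse accuracy. We also determine, up to a constant factor in the exponent, the confidence that a given amount of compositionality provides.

## 1 Introduction

A learner that has grown a decision tree would like to know how badly the tree over-fits. If the true error rate of each candidate tree could be read off the training sample, choosing the size of the tree would be easy. The usual substitute is the training error plus a penalty. For a sample of $m$ examples, with probability at least $1-\delta$ every tree $T$ of code length $|T|$ satisfies the following.

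$$\epsilon(T)\le\hat\epsilon(T)+\sqrt{\frac{(\ln 2)|T|+\ln(1/\delta)}{2m}}\qquad(1)$$

Mansour and McAllester [MM00] improved (1) by charging each subtree against the examples that reach it. Their bound supports *compositional* algorithms, in which the two subtrees of a node are built separately, each from its own part of the sample.

In this paper we ask for a bound that is *tight*, meaning that it is close to the true error rate for every distribution. The difficult case is a fully grown tree on noisy data. Such a tree can have no training errors, a constant error rate, and a size proportional to $m$. A hold-out set does not settle the question, since it evaluates a different tree, the one grown without it.

One line of earlier work refines the penalty in (1), using the shape of the tree, the weights of its leaves, or a more careful count of trees [GBLM97, KM98, MM00, SN06, LLM20]. These results give conditions under which $\epsilon(T)-\hat\epsilon(T)$ is small. They do not determine it when it is large. The same is true of the algorithm-dependent bounds of Freund [Fre98] and of Langford and Blum [LB99].

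A second line studies the leave-one-out estimate, which can be accurate for a rule that over-fits [RW78, KR99]. Here the algorithm must be stable. A tree algorithm need not be, since one example can change the root predicate and everything below it.

Closest to this paper is the work of Gastpar, Nachum, Shafer and Weinberger. They show that for rich concept classes a tight bound must depend on the algorithm, and that some algorithms have no tight bound [GNSW23]. They then ask which algorithms have one [GNSW24]. They express the question in terms of a conditional variance and prove that stability is sufficient. Feldman et al. [FKR+26] place the problem in a common framework with the estimation of missing mass.

We show that compositionality is also sufficient. Suppose that the instances have $d$ features with $q$ values each. Suppose also that the subtree at each node is determined by the region of the node, the examples in that region, and $b$ arbitrary bits of advice. Then the training sample determines an estimate $\tilde\epsilon(T)$ such that, with probability at least $1-\delta$,

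$$|\epsilon(T)-\tilde\epsilon(T)|\le\bigl(b+d\ln(qm)\bigr)\left(\frac{\ln(e/\delta)}{m}\right)^{c},\qquad(2)$$

where $c>0$ is an absolute constant. Nothing is assumed about the splitting criterion, the depth, stability or the distribution, and no unlabeled data are used. In particular (2) applies to CART, both unpruned and at every stage of pruning. We know of no earlier result of this kind for recursive partitioning of unrestricted depth.

Section 3 states a more precise theorem, and section 4 proves it. Section 5 treats real-valued features. Section 6 shows that the confidence in the theorem is optimal, and that the theorem becomes false if either compositionality or the dependence on $d$ is dropped. The results concern the information contained in the sample. The constant $c$ that we obtain is small, and our estimate is not efficiently computable.

## 2 Model and Preliminaries

Let $\mathcal X=\{1,\dots,q\}^d$ with $q\ge2$, and let $\mathcal Z=\mathcal X\times\{0,1\}$. The sample $S$ consists of $m\ge2$ independent draws from an unknown distribution $D$ on $\mathcal Z$. Its empirical distribution is $\hat D$. As in [MM00], $\forall^\delta S\ \Phi[S]$ means that $\Phi[S]$ holds with probability at least $1-\delta$.

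A *predicate* is a condition $x_a\le\theta$ or $x_a>\theta$. A decision tree has a predicate at each internal node and a label at each leaf, and instances satisfying the predicate go left. The error rate of $T$ under a distribution $D'$ is written $\epsilon_{D'}(T)$, and $\epsilon(T)=\epsilon_D(T)$.

A *box* is a product of intervals. There are at most $q^{2d}$ nonempty boxes. A *labeled box* is a set $A\times\{y\}$ where $A$ is a box. We write $S_A$ for the multiset of examples whose instance lies in $A$. For a node $v$, let $A_v$ be the box of instances reaching $v$, let $S_v=S_{A_v}$, and let $T_v$ be the subtree at $v$.

A *local rule with $b$ bits of advice* is a function $\mathcal L$ that assigns to each box $A$ and each finite multiset $S'$ of examples a list $\mathcal L(A,S')$ of at most $2^b$ trees. The rule is fixed before the sample is drawn. It may depend on $m$ and on a known random seed. We define $\mathcal T_n(\mathcal L,S)$ to be the set of trees $T$ such that

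$$T_v\in\mathcal L(A_v,S_v)\quad\text{whenever the parent of $v$ is reached by more than $n$ examples.}$$

An algorithm is *compositional above $n$* if its output always lies in $\mathcal T_n(\mathcal L,S)$. It is *compositional* if this holds for $n=1$. The condition weakens as $n$ grows, and for $n=m$ it is vacuous. The cellular classifiers of Biau and Devroye [BD13] are a closely related model without advice.

ID3 and unpruned CART, with ties broken locally, are compositional with no advice. A depth limit, or a pruning step that consults the depth as in [KM98], needs $O(\log m)$ bits. Under cost-complexity pruning, the subtree at a surviving node belongs to that node's own nested pruning sequence [BFOS84], which has at most $m$ members. So one rule with $O(\log m)$ bits covers every value of the pruning parameter, however that value is chosen.

We use the following form of Hoeffding's inequality. The frequency of an event in $k$ independent trials differs from its probability by more than $\eta$ with probability at most $2e^{-2k\eta^2}$.

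For a finite measure $\lambda$ of total mass $\mu$, a *Poisson sample of intensity $\lambda$* is a sequence of $N$ independent draws from $\lambda/\mu$, where $N$ is Poisson with mean $\mu$. The next lemma collects standard facts.

**Lemma 1** *The subsequences of a Poisson sample that fall in disjoint sets are independent Poisson samples. The length $N$ has variance $\mu$, and $\Pr[N=t]\le\mu^{-1/2}$ for every $t$. For integer $\mu$ the probability $\Pr[N=\mu]$ decreases with $\mu$, and it is at least $1/(e\sqrt\mu)$ when $\mu\ge1$.*

## 3 Main Theorem

Let $\Lambda=b+d\ln(qm)$. Our estimate of $\epsilon(T)$ is the error rate of $T$ under a distribution $\tilde D$ constructed from the sample.

**Theorem 2** *There is an absolute constant $\kappa$ with the following property. Let $\mathcal L$ be a local rule with $b$ bits of advice, let $0<\gamma\le1$, and let $n$ be an integer with $(\Lambda/\gamma)^\kappa\le n\le m$. There is a map from samples $S$ to distributions $\tilde D$ such that, for every $D$,*

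$$\forall^\delta S\ \ \forall T\in\mathcal T_n(\mathcal L,S)\quad|\epsilon(T)-\epsilon_{\tilde D}(T)|\le\gamma$$

*where*

$$\delta=6\sqrt m\;n^{-\gamma m/(128n)}.$$

We make three observations about the theorem before proving it. First, a compositional algorithm is compositional above every $n$, so we are free to take $n=\lceil(\Lambda/\gamma)^\kappa\rceil$. Since $\ln m\le\Lambda$, this gives the following.

**Corollary 3** *There is an absolute constant $\kappa'$ such that, whenever $m\ge(\Lambda/\gamma)^{\kappa'}\ln(e/\delta)$,*

$$\forall^\delta S\ \ \forall T\in\mathcal T_1(\mathcal L,S)\quad|\epsilon(T)-\epsilon_{\tilde D}(T)|\le\gamma.$$

Solving for $\gamma$ gives formula (2). For fixed $d$, $q$ and $\gamma$, and for $b=O(\log m)$, the failure probability is $\exp(-m/\mathrm{polylog}\,m)$. Apart from the logarithms, this is the confidence supplied by an independent test set as large as the training set.

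Second, the theorem gives a way to choose the size of a tree. It holds for all of $\mathcal T_n(\mathcal L,S)$ at once. So minimizing $\epsilon_{\tilde D}$ over any subset, such as the pruning sequence of CART, selects a tree whose true error is within $2\gamma$ of the best in that subset. The comparison is with trees grown from the whole sample, and there is no penalty for the size of the best tree. Kearns et al. [KMNR97] showed that selection based only on training error and size cannot do well on all problems.

Third, the confidence is optimal. Suppose that $\gamma\le1/8$, that $q\ge5m^4$, and that $\gamma m/n$ exceeds a suitable absolute constant. Then, for the worst local rule and for $n$ in the range of the theorem, Theorems 2 and 10 show that the smallest achievable failure probability $\delta^*$ satisfies

$$\ln\frac1{\delta^*}=\Theta\!\left(\frac{\gamma m}{n}\ln n\right).$$

The ratio $m/n$ measures the root fragment on which the algorithm is compositional. In the bound of [MM00] each leaf of the root fragment adds to the penalty. Here enlarging the fragment adds to the confidence.

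## 4 Proof of Main Theorem

We call a distribution plausible if it passes certain tests on the sample. We show that $D$ is plausible with high probability, and that any two plausible distributions nearly agree on the error rate of $T$.

Within one fixed region, estimation fails only if the number of examples in the region takes one of a few unlucky values. This has probability about $n^{-1/2}$. The difficulty is that the algorithm chooses its regions after seeing the sample, and so can aim for those values. We show that a disagreement between two distributions is always witnessed by a small tree with many unlucky leaves. These witnesses can be specified with only $(\Lambda/\gamma)^{O(1)}$ choices per leaf, whatever the size of $T$.

Let $K=m/n$. If $\gamma K<4$ then $\delta>1$ and there is nothing to prove. Otherwise set

$$j=\lfloor\gamma K/4\rfloor,\quad J=28d^2K,\quad r=\lceil32\Lambda J/\gamma\rceil,\quad M=\frac{2m}{j},\quad\alpha=\frac{\gamma^2}{4000d}.$$

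Then $j\ge\gamma K/8$ and $n\le M\le16n/\gamma$. Since $d\le\Lambda$, we have $r/j\le(\Lambda/\gamma)^{O(1)}$. For large $\kappa$ we also have $r\le m/2$. We write $m'=m-r$.

The first lemma deals with one region. It combines two known tools, progressive validation [BKL99] and the multiplicative weights construction of a distribution that matches given tests [HR10]. The use of a random number of observations is similar to that in [Mon08].

**Lemma 4** *Let $\ell\ge\max(1,\ln|\mathcal Z|,\ln M)$. Let $F$ assign to each finite sequence of examples a family of at most $e^\ell$ subsets of $\mathcal Z$. There is a map from sequences $Z$ to measures $\hat\lambda$ with the following property. For every $\lambda$, if $Z$ is a Poisson sample of intensity $\lambda$ and length $N$, then*

$$\Pr\bigl[N\le M\text{ and }|\hat\lambda(E)-\lambda(E)|>\alpha M\text{ for some }E\in F(Z)\bigr]=O\bigl(\ell^2\alpha^{-5}M^{-1/2}\bigr).$$

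**Proof:** We may assume that $\mu=\lambda(\mathcal Z)>0$. Let $\pi=\lambda/\mu$. Regard $Z$ as the first $N$ terms of an infinite i.i.d. sequence $Z_1,Z_2,\dots$ that is independent of $N$. Let $\eta=\alpha/8$ and $k=\lceil2\ell/\eta^2\rceil$. Write $F_t=F(Z_1,\dots,Z_t)$, and let $\hat\pi_t$ be the empirical distribution of $Z_{t+1},\dots,Z_{t+k}$. By Hoeffding's inequality, the following fails with probability at most $2(M+1)e^{-3\ell}\le4/M$.

$$\forall t\le M\ \ \forall E\in F_t\quad|\hat\pi_t(E)-\pi(E)|\le\eta\qquad(3)$$

We define distributions $Q_t$, with $Q_t$ depending only on $Z_1,\dots,Z_t$. Let $Q_0$ be uniform. At time $t\ge k$, look for a set $E\in F_{t-k}$ with $|\hat\pi_{t-k}(E)-Q_{t-1}(E)|>3\eta$. If there is one, take the first, let $s$ be the sign of the difference, and make the *update*

$$Q_t(z)\propto Q_{t-1}(z)\,e^{s\eta1_E(z)}.$$

At all other times let $Q_t=Q_{t-1}$. The estimate is $\hat\lambda=NQ_N$.

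Assume (3). At an update at time $t\le M+k$ we have $s(\pi(E)-Q_{t-1}(E))>2\eta$. By Hoeffding's lemma,

$$\begin{aligned}\mathrm{KL}(\pi\|Q_{t-1})-\mathrm{KL}(\pi\|Q_t)&=s\eta\,\pi(E)-\ln\mathrm E_{Q_{t-1}}e^{s\eta1_E}\\&\ge s\eta\,(\pi(E)-Q_{t-1}(E))-\eta^2/8\ \ge\ \eta^2.\end{aligned}$$

The divergence starts at no more than $\ell$, so there are at most $\ell/\eta^2$ such updates.

Call $t\le M$ *unlucky* if $|Q_t(E)-\pi(E)|>4\eta$ for some $E\in F_t$. An unlucky $t$ is followed by an update at one of the times $t+1,\dots,t+k$. Indeed, if there is none before time $t+k$, then $E$ causes one at that time. So there are at most $k\ell/\eta^2=O(\ell^2\alpha^{-4})$ unlucky values.

If $\mu>2M$, Chebyshev's inequality gives $\Pr[N\le M]\le2/M$ and we are done. Otherwise it gives $|N-\mu|\le\alpha M/2$ except with probability $8/(\alpha^2M)$. For every $E$ we have

$$|\hat\lambda(E)-\lambda(E)|\le|N-\mu|+\min(N,\mu)\,|Q_N(E)-\pi(E)|.$$

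For $N\le M$ and $E\in F_N$, the last term exceeds $\alpha M/2$ only if $\mu>\alpha M/2$ and $N$ is unlucky. The set of unlucky values is independent of $N$. By Lemma 1, the probability that this happens and (3) holds is $O(\ell^2\alpha^{-4}(\alpha M)^{-1/2})$. $\square$

We now define the tests. The first $r$ examples of $S$ are called *pivots*. The *core* $W^\circ$ of a box $W$ is the smallest box containing the pivots in $W$, and is empty if there are none. The set $W\setminus W^\circ$ is a union of at most $2d$ boxes containing no pivot.

Consider any tree with $j$ leaves whose leaf boxes $C_1,\dots,C_j$, listed from left to right, each contain a pivot. The sequence of disjoint *regions* $G_i=C_i^\circ$ is called a *plan*.

Given a plan, let $Z^i$ be the sequence of non-pivot examples in $G_i$, and let $N_i$ be its length. Let $Y_i$ consist of the pivots together with all other examples outside $G_i\cup\dots\cup G_j$. For a sequence $Z$, let $F^i(Z)$ be the family of all sets

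$$\{\langle x,y\rangle:\ x\in W,\ T'(x)\ne y\}$$

where $W\subseteq G_i$ is a nonempty core, $A$ is a nonempty box, and $T'\in\mathcal L(A,(Y_i\cup Z)_A)$. This family has at most $q^{4d}2^b$ members.

Let $\hat\lambda_i$ be the result of applying Lemma 4 to $F^i$ and $Z^i$, with $\ell=4\Lambda$. We say that region $i$ *rejects* a distribution $D'$ if $N_i\le M$ and

$$|\hat\lambda_i(E)-m'D'(E)|>\alpha M\quad\text{for some }E\in F^i(Z^i).$$

A distribution $D'$ is *plausible* if it satisfies three conditions.

- **(P1)** $|D'(U)-\hat D(U)|\le\gamma/16$ for every union $U$ of at most $J$ labeled boxes.
- **(P2)** Every union of at most $J$ boxes containing no pivot has mass at most $\gamma/8$ under $D'$.
- **(P3)** In every plan, at most $j/4$ regions reject $D'$.

These conditions refer only to $D'$, the sample, the local rule and the parameters.

**Lemma 5** *For $\delta$ as in Theorem 2, $\forall^\delta S$ the distribution $D$ is plausible.*

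**Proof:** Each of (P1) and (P2) concerns at most $e^{3\Lambda J}$ sets. By Hoeffding's inequality, (P1) fails with probability at most $2\exp(3\Lambda J-\gamma^2nK/128)$. For large $\kappa$ this is at most $2n^{-K}$. Condition (P2) fails with probability at most $e^{3\Lambda J-\gamma r/8}\le e^{-\Lambda J}\le n^{-K}$.

For (P3), condition on the pivots. We first count the plans. Specify the shape of the tree, the feature and direction of each predicate, and the number of pivots at each leaf. This determines the number of pivots at every node. Working down from the root, it then determines which pivots reach each node, because the sets cut off by a given feature and direction are nested. So the number of plans is at most

$$4^j(2d)^j\binom{r-1}{j-1}\le(8edr/j)^j.\qquad(4)$$

Next, replace the $m'$ non-pivot examples by a Poisson sample of intensity $m'D$, leaving all parameters unchanged. Fix a plan. Reveal the examples outside its regions, and then reveal $Z^1,\dots,Z^j$ in order.

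Just before $Z^i$ is revealed, $Y_i$ is known. Hence so is the map $F^i$, and so are the verdicts of the earlier regions. By Lemma 1, $Z^i$ is still a Poisson sample whose intensity is $m'D$ restricted to $G_i$. By Lemma 4, region $i$ rejects $D$ with conditional probability at most

$$\rho=O(\Lambda^2\alpha^{-5}n^{-1/2}).$$

The probability that more than $j/4$ regions reject $D$ is therefore at most $2^j\rho^{j/4}$. By (4), condition (P3) fails with probability at most

$$\left(\frac{16edr}{j}\,\rho^{1/4}\right)^j\le\left((\Lambda/\gamma)^{O(1)}n^{-1/8}\right)^j\le n^{-j/16},$$

where the last step holds for large $\kappa$.

Conditioning the Poisson sample to have length $m'$ restores the actual experiment. By Lemma 1 this multiplies the failure probability by at most $e\sqrt m$. Since $j\ge\gamma K/8$, the three failure probabilities sum to at most $\delta$. $\square$

The remaining lemmas are deterministic. Fix the sample and a tree $T$. A node is *heavy* if more than $n$ examples reach it, and *light* otherwise. We cut $T$ into *pieces* by visiting nodes as follows, starting at the root.

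- If the visited node $v$ is light, its piece is $A_v$, and nothing below $v$ is visited.
- If $v$ is heavy, choose a node $w$ of $T_v$ that is heavy, satisfies $|S_w|\ge|S_v|-n$, and has no child with both of these properties. We call $w$ a *stop*. The piece of $v$ is $A_v\setminus A_w$. Both children of $w$ are then visited, unless $w$ is a leaf.

The pieces, together with the boxes of the stops that are leaves, partition $\mathcal X$. Each piece contains at most $n$ examples. Every visited node other than the root has a heavy parent.

A piece $A_v\setminus A_w$ is divided further into at most $2d$ boxes. Write $A_w$ as a conjunction of at most $2d$ predicates, and classify each point of the piece by the first predicate that it violates. Each resulting box is separated from $A_w$ by a single predicate. The piece of a light node counts as one box.

**Lemma 6** *There are at most $7K$ pieces, and at most $K$ stops are leaves.*

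**Proof:** Heavy nodes with no heavy child have disjoint boxes, so there are at most $K$ of them. This proves the second claim. It also implies that at most $K$ nodes have two heavy children.

Suppose that the stop $w$ chosen for $v$ has exactly one heavy child $w'$. By the choice of $w$, the set $A_v\setminus A_{w'}$ contains more than $n$ examples. These sets are disjoint for different stops of this kind, since every heavy node visited below $w$ lies in $T_{w'}$. So there are at most $K$ such stops. In total there are at most $3K$ stops and at most $1+6K\le7K$ visited nodes. $\square$

**Lemma 7** *Choose $j$ different pieces and one box in each. The chosen boxes can be numbered $W_1,\dots,W_j$, with $W_i$ in the piece of $v_i$, so that the following holds. Some tree with exactly $j$ leaves has leaf boxes $C_1,\dots,C_j$, from left to right, such that*

$$W_i\subseteq C_i\qquad\text{and}\qquad A_{v_i}\cap C_k=\emptyset\ \text{ for all }k>i.$$

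**Proof:** Working upward, we build such a tree for the boxes chosen at or below each visited node $v$, whenever there are any. A single chosen box needs only a single leaf.

Otherwise $v$ has a stop $w$ with two children. If boxes were chosen under only one child, keep the tree of that child. If boxes were chosen under both, join their trees with the predicate of $w$. Each $A_{v_i}$ lies wholly on its own side of this predicate, so both properties are preserved.

If the piece of $v$ also has a chosen box $W$, add a new root whose predicate is true on $A_w$ and false on $W$. Its left subtree is the tree built so far, and its right child is a leaf for $W$. All the earlier boxes $A_{v_i}$ lie inside $A_w$, so they miss the new leaf and both properties still hold for them. Since $W$ comes last, the second property requires nothing of it. $\square$

**Lemma 8** *If $D'$ and $D''$ are plausible and $T\in\mathcal T_n(\mathcal L,S)$, then $|\epsilon_{D'}(T)-\epsilon_{D''}(T)|\le\gamma$.*

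**Proof:** For $U\subseteq\mathcal X$ let

$$E(U)=\{\langle x,y\rangle:\ x\in U,\ T(x)\ne y\},\qquad\Delta(U)=D'(E(U))-D''(E(U)).$$

The function $\Delta$ is additive, and $|\Delta(U)|$ is at most the larger of the two masses of $U$. We must bound $|\Delta(\mathcal X)|$. Call a piece, other than that of the root, *significant* if one of its boxes $W$ satisfies

$$|\Delta(W^\circ)|>\frac{\gamma}{56dK}.$$

We claim that fewer than $j$ pieces are significant. If not, apply Lemma 7 to $j$ such boxes from different pieces. Their cores are nonempty, so the regions $G_i=C_i^\circ$ form a plan, and $W_i^\circ\subseteq G_i$.

The box $A_{v_i}$ misses $G_{i+1},\dots,G_j$. Therefore

$$(Y_i\cup Z^i)_{A_{v_i}}=S_{v_i}.$$

The parent of $v_i$ is heavy, so $T_{v_i}\in\mathcal L(A_{v_i},S_{v_i})$. Since $T$ agrees with $T_{v_i}$ on $W_i^\circ$, it follows that $E(W_i^\circ)\in F^i(Z^i)$. Moreover,

$$m'\,|\Delta(W_i^\circ)|>\frac{\gamma n}{112d}\ge2\alpha M.$$

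Thus every region with $N_i\le M$ rejects at least one of $D'$ and $D''$. The regions are disjoint and $M=2m/j$, so more than $j/2$ of them have $N_i\le M$. One of the two distributions is then rejected by more than $j/4$ regions. This contradicts (P3) and proves the claim.

Now divide $\mathcal X$ into four parts.

1. On the stops that are leaves, the errors of $T$ form a union of at most $K$ labeled boxes. By (P1) this part contributes at most $\gamma/8$ to $|\Delta(\mathcal X)|$.
2. The significant pieces and the piece of the root contain at most $jn\le\gamma m/4$ examples, and consist of at most $2dj$ boxes. By (P1) they contribute at most $\gamma/4+\gamma/16$.
3. The other pieces have at most $14dK$ cores. None of these pieces is significant, so their cores contribute at most $\gamma/4$.
4. What remains is a union of at most $28d^2K=J$ boxes containing no pivot. By (P2) it contributes at most $\gamma/8$.

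The sum is less than $\gamma$. $\square$

**Proof of Theorem 2:** Let $\tilde D$ be any plausible distribution, or $\hat D$ if there is none. By Lemma 5, $D$ is plausible with probability at least $1-\delta$. In that case $\tilde D$ is plausible too, and Lemma 8 applies to every tree in $\mathcal T_n(\mathcal L,S)$. $\square$

## 5 Real-valued features

The usual algorithms place their thresholds at sample values or halfway between two of them. For such algorithms the precision of the features does not matter.

**Theorem 9** *Let $\mathcal X=\mathbb R^d$. Suppose that $\mathcal L(A,S')$ does not depend on $A$. Suppose also that every threshold in a listed tree is the mean of two, possibly equal, values of the corresponding feature in $S'$. Then Theorem 2 holds with $\Lambda=b+d\ln^2m$ and a larger absolute constant $\kappa$.*

**Proof:** We repeat section 4 with $\Lambda$ multiplied by a large constant, which is absorbed into $\kappa$. The finiteness of $\mathcal X$ was used in three places.

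The first is the probability of (P1) and (P2). Suppose a class of sets has at most $\Pi(t)$ traces on any $t$ points. The probability that some set has empirical deviation above $\eta$ is at most $8\Pi(m)e^{-m\eta^2/32}$ [DGL96, Theorem 12.5]. For $r\ge8/\eta$, the probability that some set of mass above $\eta$ misses $r$ random points is at most $2\Pi(2r)2^{-\eta r/2}$ [BEHW89]. For unions of $J$ labeled boxes we have $\ln\Pi(2m)=O(dJ\ln m)$. So the bounds $2n^{-K}$ and $n^{-K}$ in Lemma 5 remain valid.

The second is the size of $F^i(Z)$. Define this family to be empty if $Y_i\cup Z$ has more than $m$ examples, which never happens in the actual sample. There are at most $r^{2d}$ nonempty cores, and the box $A$ matters only through its trace on $Y_i\cup Z$. So the family has at most $m^{O(d)}2^b$ members.

The third is the number of updates in Lemma 4. We may assume $|Y_i|\le m$, and for large $\kappa$ only times $t\le M+k\le3m$ matter. At time $t$, cut each axis at all means of two values from $Y_i,Z_1,\dots,Z_t$. The cut points and the open intervals between them partition the axis. The product of these partitions, together with the label, gives a finite partition $\mathcal P_t$ of $\mathcal Z$. Every set in $F_t$ is a union of its cells.

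Take $Q_t$ to be a distribution on $\mathcal P_t$, with $Q_0$ uniform. At each time, before looking for an update, divide the weight of each old cell equally among its new cells. Measure the divergence from $\pi$ on the current partition. It starts at $O(d\ln m)$, and each update lowers it as before.

Dividing a cell $C$ into $h$ cells raises the divergence by at most $\pi(C)\ln h$. Here $\ln h$ is at most $O(\ln m)$ times the number of axes along which $C$ is divided.

Fix a point and an axis. The part of the axis containing the point is determined by $Y_i$ and at most four of $Z_1,\dots,Z_t$. By symmetry, it changes at time $t$ with probability at most $4/t$. Summing over axes and times, the expected total increase in divergence is $O(d\ln^2m)$.

So the expected number of updates on the event (3) is $O(\ell/\eta^2)$. This suffices for Lemma 4, because $N$ is independent of the infinite sequence. $\square$

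## 6 Lower bounds

Both lower bounds use Shamir's observation that $t$ values of a random polynomial of degree at most $t$ leave any further value undetermined [Sha79]. Related constructions appear in work on adaptive data analysis [Eld16] and on estimating the error of general algorithms [GNSW23, GNSW24]. The point here is to carry them out compositionally.

An *estimate* is any function $f(S)$, which may depend on the algorithm. We write $T$ for the output of the algorithm.

**Theorem 10** *Let $2\le n\le m$, $\gamma\le1/8$, $d=1$ and $q\ge5m^4$. There is an algorithm, compositional above $n$ with no advice, such that for every estimate $f$ some distribution satisfies*

$$\Pr\bigl[\,|f(S)-\epsilon(T)|>\gamma\,\bigr]\ge(4e\sqrt n)^{-(1+4\gamma m/n)}.$$

*For $n=m$ the probability is at least $1/4$.*

**Proof:** Let $k=\lfloor4\gamma m/n\rfloor+1$, so that $kn\le m$. Let $\mathbb F$ be a field whose size $p$ is a power of two with $n^2\le p<2n^2$. Choose $k$ disjoint intervals of $\mathcal X$, called blocks, and identify each with $\mathbb F^2$. At least one point of $\mathcal X$ is left over.

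For each block $i$, independently draw a uniform polynomial $g_i$ of degree at most $n$. Let $D$ spread mass $n/m$ uniformly over the graph of $g_i$ in block $i$, and put any remaining mass on the spare point. Every label is 1.

The algorithm begins with a fixed tree that separates the blocks. Call a block *critical* if it contains exactly $n$ examples and their abscissas are distinct. Exactly $p$ polynomials fit the examples in a critical block. The algorithm selects half of them by a fixed rule, and attaches a subtree that predicts 1 exactly on their graphs. Everywhere else it attaches a leaf labeled 1. This algorithm is compositional above $n$.

Two fitting polynomials agree only at the $n$ sampled abscissas. So the error rate within a critical block is 0 if $g_i$ was selected, and is $1-n/p\ge1/2$ otherwise.

Given that the earlier blocks have $n$ examples each, the count in the next block is binomial with mean $n$. A binomial variable is a Poisson variable conditioned on its sum with an independent one. By the last statement of Lemma 1, the count therefore equals $n$ with probability at least $1/(e\sqrt n)$. The abscissas are distinct with probability at least $1/2$. Hence all blocks are critical with probability at least $(2e\sqrt n)^{-k}$.

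Given such a sample, the $g_i$ are independent and uniform among the fitting polynomials. Each of the two events

$$\epsilon(T)=0,\qquad\epsilon(T)\ge\frac{kn}{2m}>2\gamma$$

then has conditional probability at least $2^{-k}$. On one of them $f(S)$ is wrong by more than $\gamma$. Averaging over the polynomials proves the first claim. If $n=m$, there is one block and it contains the whole sample, which gives the second. $\square$

Formula (1) depends only logarithmically on the number of features. One might hope for the same in (2), perhaps by some form of cross-validation. The next theorem rules this out for every estimate.

**Theorem 11** *Let $m\ge2$ be a power of two and let $q=2m^2$. For some $d=m^{O(\log m)}$ there is a compositional algorithm with $O(\log^2m)$ bits of advice such that, for every estimate $f$, some distribution satisfies*

$$\Pr\bigl[\,|f(S)-\epsilon(T)|>1/3\,\bigr]\ge1/4.$$

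**Proof:** Identify the feature values with a field $\mathbb F$ of size $q$. The first feature $u$ is uniform on the nonzero elements, and every label is 1.

A *path* $\sigma$ is a sequence of at most $\log_2m$ predicates on $u$. It is *complete* if it has exactly that length. Let $I_\sigma$ be the set of values satisfying these predicates, and let $t_\sigma=m/2^{|\sigma|}$. For nonempty $\sigma$, let $\bar\sigma$ be $\sigma$ with its last predicate negated.

Draw the following independently and uniformly:

- a secret $s\in\mathbb F$;
- for each nonempty path, a polynomial $g_\sigma$ of degree less than $t_\sigma$;
- for each complete path, a slope $a_\sigma\in\mathbb F$.

Let $o_\sigma$ be the sum of $g_\tau(0)$ over the nonempty prefixes $\tau$ of $\sigma$, including $\sigma$ itself.

The remaining features are functions of $u$. Each nonempty path has a feature equal to $g_\sigma(u)$ on $I_{\bar\sigma}$. Each complete path has another feature, equal to $s+o_\sigma+a_\sigma u$ on $I_\sigma$. These features are zero elsewhere. There are $m^{O(\log m)}$ of them.

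We first show that $s$ is independent of the sample. Fix the sampled values of $u$ and any $c\in\mathbb F$. Call $\sigma$ *overfull* if $I_\sigma$ contains more than $t_\sigma$ examples. The empty path is not overfull.

Suppose that $\sigma$ is overfull and none of its proper prefixes is. Then $I_{\bar\sigma}$ contains fewer than $t_\sigma$ examples. Add to $g_\sigma$ a polynomial of degree less than $t_\sigma$ that vanishes on those examples and equals $-c$ at zero. Do this for every such $\sigma$, and add $c$ to $s$.

For a complete path with an overfull prefix, $s+o_\sigma$ is unchanged. For any other complete path it increases by $c$, and $I_\sigma$ contains at most one example. If there is one, with first feature $u_0$, subtract $c/u_0$ from $a_\sigma$. Together these translations preserve the distribution of the parameters, leave the sample unchanged, and shift $s$ by $c$. Thus $s$ is uniform given $S$.

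We now describe the algorithm. If two examples share a value of $u$, it outputs a leaf. This happens with probability at most $1/2$. Otherwise it splits at the median of $u$ until each node has one example.

The parent of the node with path $\sigma$ holds $t_\sigma$ examples in $I_{\bar\sigma}$, so it can interpolate $g_\sigma$. It passes down $(\sigma,o_\sigma)$ as advice, which takes $O(\log^2m)$ bits.

Consider a node with a complete path $\sigma$ and a single example with first feature $u_0$. That example and any new instance in $I_\sigma$ with $u\ne u_0$ give two points of the line $s+o_\sigma+a_\sigma u$. Together with the advice, they determine $s$. The subtree at this node makes the same calculation, and predicts 1 exactly when the result lies in a fixed half of $\mathbb F$. At $u=u_0$ it predicts 1.

The algorithm is compositional. Given a sample with distinct values of $u$, its error rate is equally likely to be $0$ or $1-m/(q-1)>2/3$. Averaging over the parameters completes the proof. $\square$

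## 7 Conclusions

Once the sample size exceeds a fixed polynomial in the number of features and the other parameters, the training sample of a compositional algorithm determines the error rate of its tree, however large that tree is. Compositionality is therefore a sufficient condition for a tight generalization bound, and it does not require stability. The confidence it provides is determined up to a constant factor in the exponent. We have not found the best exponent in (2), and we do not know whether a comparable estimate can be computed in polynomial time.
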